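# Connecting Minima Efficiently with Shared Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study perturbed gradient descent run with a single noise sequence from every point of a $k$-dimensional set. With high probability, all of these trajectories escape the saddle points of index greater than $k$ within $\tilde O((k+1)^4\epsilon^{-2})$ iterations. For fixed $k$ this is the known rate for one starting point, including its polylogarithmic dependence on dimension, and the threshold on the index is sharp.

The final iterate depends continuously on the starting point, so the result gives a global guarantee for mode connectivity, the path version of the mountain pass problem. Any two points are joined by a path that rises essentially no higher than its endpoints and the approximate critical points of index at most one. Each point of the path costs one run of gradient descent. An implicit description of this kind is necessary: we construct landscapes with no high stationary point in which every low path is exponentially long.

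## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a loss function, and let $a,b$ be two points of small loss. The simplest way to look for a low path between them is to apply gradient descent to the whole segment:
$$x_0(s)=(1-s)a+sb,\qquad x_{t}(s)=x_{t-1}(s)-\eta\nabla f(x_{t-1}(s)),\qquad s\in[0,1].$$
Up to reparametrization, this is the string method (E et al., 2002). Related procedures find nearly flat curves and simplices between independently trained neural networks, a phenomenon called *mode connectivity* (Garipov et al., 2018; Draxler et al., 2018; Benton et al., 2021).

Morse theory identifies the obstacles. The *index* of a critical point is the number of negative eigenvalues of its Hessian. A curve can be blocked by a critical point of index at most one, but it can be moved around a point of higher index. Likewise, only indices up to $k$ obstruct a $k$-dimensional family (Lazer and Solimini, 1988). This general-position argument gives no running time, and the iteration above does not supply one. Even a single randomly initialized trajectory can spend exponential time near saddle points (Du et al., 2017). Near critical points of index two or more, a descending curve need not converge to a curve (Cameron et al., 2011).

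For one starting point, Jin et al. (2017) removed the slowdown with small random perturbations. They observed that two trajectories separated along an unstable direction cannot both remain near a saddle point. The region that stays stuck is therefore thin, and a perturbation misses it.

A curve raises a new difficulty. Independent perturbations would tear it apart, so its points must share their noise. The shared map can stretch the curve by $2^T$ in $T$ steps, while the failure probability of a single trajectory decays at a much slower exponential rate. A union bound over a net thus fails for every $T$. Moreover, at a saddle point of index one, some point of the curve really does stay stuck. We therefore ask: **can one noise sequence carry an entire curve past all saddle points of higher index, in a number of iterations that is polynomial in the accuracy and almost independent of dimension?**

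> **Algorithm 1: Perturbed Gradient Descent with Shared Noise**
>
> Draw $\xi_1,\dots,\xi_T$ independently and uniformly from the ball $\mathbb B_0(r)$, once.
>
> For any requested starting point $x_0$, and $t=1,\dots,T$:
>
> $\qquad x_t\leftarrow x_{t-1}-\eta\nabla f(x_{t-1})+\xi_t$

We show that Algorithm 1 does this, for curves and for families of any dimension.

### 1.1 Our Contributions

- From all points of a $k$-dimensional set simultaneously, Algorithm 1 reaches an approximate critical point of index at most $k$ in $\tilde O((k+1)^4\ell\Delta/\epsilon^2)$ iterations. Here $\ell$ is the smoothness constant and $\Delta$ is the initial optimality gap (Theorem 2).
- This yields low connecting paths and surfaces that can be evaluated at any point for the cost of one run (Corollary 3). To our knowledge, it is the first global polynomial guarantee for constructing such paths on general smooth losses.
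- Low paths can be exponentially long even when every approximate stationary point is nearly optimal (Theorem 4). Polygonal and Bézier paths then need exponentially many parameters.
- The proof turns the thinness of the stuck region into a bound on covering numbers. Each expanding direction of the family is paid for by one thin direction of the stuck region, and one further thin direction makes the expected number of surviving pieces decay (Section 5).

### 1.2 Related Work

| Work | Object | Guarantee |
|---|---|---|
| Lazer and Solimini (1988) | critical point of index at most $k$ | existence |
| Cameron et al. (2011); Van Koten and Luskin (2019) | path | asymptotic or local |
| Barutello and Terracini (2007) | one critical point | asymptotic |
| Jin et al. (2017) | one trajectory | $\tilde O(\epsilon^{-2})$ |
| **This work** | all trajectories of a $k$-dimensional family | $\tilde O((k+1)^4\epsilon^{-2})$ |

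**Single trajectories.** The closest work is Jin et al. (2017), whose coupling argument is our starting point. Jin et al. (2021) analyze the variant with noise at every step. Momentum improves the rate to $\tilde O(\epsilon^{-7/4})$ (Jin et al., 2018; Zhang and Li, 2021). These guarantees concern a starting point chosen independently of the noise, and a union bound extends them to finite sets.

**Path and mountain pass algorithms.** Van Koten and Luskin (2019) prove convergence of the string method near a stable minimum energy path. Bisection and level-set methods locate individual critical points (Barutello and Terracini, 2007; Lewis and Pang, 2011). We know of no global complexity bound for the path itself.

**Mode connectivity.** Freeman and Bruna (2017), Venturi et al. (2019) and Kuditipudi et al. (2019) construct low paths from the structure of a network, using its width or its stability under dropout. Our algorithm uses only gradients.

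**Dynamical systems.** Two of our tools adapt classical ideas. Lemma 7 prescribes the stable coordinates at the start of an orbit and the unstable ones at its end, following Shilnikov (1967). Propagating covers by volume expansion goes back to Douady and Oesterlé (1980).

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbb B_x(r)$ for a closed ball. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_d$. The orthogonal projection onto a subspace $V$ is $P_V$, and $f^\star=\inf f$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms. Gradients and arithmetic are exact.

### 2.2 Stationary Points of Bounded Index

**Assumption A1.** The function $f$ is bounded below, its gradient is $\ell$-Lipschitz, and its Hessian is $\rho$-Lipschitz.

**Definition 1.** For $0\le k<d$, a point $x$ is *$(\epsilon,k)$-stationary* if
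$$\|\nabla f(x)\|\le\epsilon\qquad\text{and}\qquad\lambda_{k+1}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}.$$

The case $k=0$ is the usual approximate second-order stationarity. We recall the following result for comparison only.

**Theorem 1 (Jin et al., 2017).** *Assume A1, $\epsilon\le\ell^2/\rho$ and $\Delta\ge f(x_0)-f^\star$. With probability $1-\delta$, perturbed gradient descent from $x_0$ finds an $(\epsilon,0)$-stationary point in $O\big(\frac{\ell\Delta}{\epsilon^2}\log^4\frac{d\ell\Delta}{\epsilon^2\delta}\big)$ iterations.*

## 3 Main Result

The single starting point is now replaced by a family.

**Assumption A2.** The set of starting points is $Z=\varphi([0,1]^k)$, where $0\le k<d$ and $\|\varphi(\theta)-\varphi(\theta')\|\le D\|\theta-\theta'\|_\infty$.

For a segment, $k=1$ and $D$ is its length. Fix $0<\epsilon\le\ell^2/\rho$, $\delta\in(0,1)$ and
$$\Delta\ge\max\Big\{\max_Zf-f^\star,\ \sqrt{\epsilon^3/\rho}\Big\}.$$
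For a sufficiently large absolute constant $C_0$, set
$$\gamma=\sqrt{\rho\epsilon},\qquad \Xi=2+\frac d\delta\cdot\frac{\ell\Delta}{\epsilon^2}\Big(1+D\sqrt{\rho/\epsilon}\Big),\qquad \iota=C_0(k+1)\log\Xi,$$
$$\eta=\frac1\ell,\quad \tau=\Big\lceil\frac{\iota\ell}{\gamma}\Big\rceil,\quad S=\frac{\ell}{4\rho\tau},\quad J=2\Big\lceil\frac{256\Delta\rho^2\tau^3}{\ell^3}\Big\rceil,\quad T=J\tau+1,\quad r=\frac S{T^2}.\tag{1}$$
The algorithm uses only $\eta$, $r$ and $T$. Let
$$h_k=\sup\Big\{f(x):\ x\text{ is }(\epsilon,k)\text{-stationary and }f(x)\le\max_Zf+\epsilon^2/\ell\Big\}.$$

**Theorem 2.** *Assume A1 and A2, and run Algorithm 1 with the parameters (1), so that*
$$T=O\Big((k+1)^4\,\frac{\ell\Delta}{\epsilon^2}\log^4\Xi\Big).$$
*With probability at least $1-\delta$, the following holds simultaneously for every $x_0\in Z$. Some iterate $x_t$ with $t\le T$ is $(\epsilon,k)$-stationary, and $f(x_T)\le h_k+\epsilon^2/\ell$.*

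In particular, the starting point may be chosen from $Z$ by an adversary who has seen all of the noise.

The eigenvalue $\lambda_{k+1}$ cannot be replaced by $\lambda_k$. Let $P$ be an orthogonal projection of rank $k$, and suppose that $f(x)=\frac\ell2(\|(I-P)x\|^2-\|Px\|^2)$ near the origin. The iteration there is $x_t=2Px_{t-1}+\xi_t$. The point $x_0=-\sum_{t\le T}2^{-t}P\xi_t$ lies in a fixed $k$-dimensional disc. Its whole trajectory stays within $2r$ of the origin, where $\lambda_k=-\ell$.

### 3.1 Connecting Paths and Surfaces

For fixed noise, $x_T$ is a continuous function of $x_0$. The trajectories of the boundary points attach the final surface to the original boundary.

**Corollary 3.** *In the setting of Theorem 2, let $k\ge1$ and suppose that $f\circ\varphi\le h$ on the boundary of $[0,1]^k$. The noise determines a continuous map $\pi:[0,1]^k\to\mathbb R^d$ that agrees with $\varphi$ on the boundary. Each value $\pi(\theta)$ can be computed with at most $T$ gradient evaluations. With probability at least $1-\delta$,*
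$$\max_\theta f(\pi(\theta))\le\max\{h,h_k\}+\epsilon^2/\ell.$$

For $k=1$, this is a path from $a$ to $b$ of height at most $\max\{f(a),f(b),h_1\}+\epsilon^2/\ell$. If every $(\epsilon,1)$-stationary point is nearly optimal, any two minimizers are joined by a nearly optimal path. In a general landscape, $h_1$ can exceed the lowest possible barrier between $a$ and $b$, and we do not claim to find that barrier.

### 3.2 Functions with Long Valleys

One might hope to list the points of a low path, instead of evaluating them on demand. This is impossible even without high saddle points.

**Theorem 4.** *For every $d\ge3$ there are a function $f:\mathbb R^d\to[-1,\infty)$ satisfying A1, an accuracy $\epsilon$, and points $a,b$ such that:*

1. *$\ell$, $\rho$ and $1/\epsilon$ are polynomial in $d$, and $\epsilon\le\ell^2/\rho$.*
2. *$\|a-b\|=1$, $f(a)=f(b)=0$, and $f\le2d^2$ on the segment $[a,b]$.*
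3. *Every $x$ with $\|\nabla f(x)\|\le\epsilon$ has $f(x)\le1$.*
4. *Every path from $a$ to $b$ on which $f<d^2/4$ stays in $[-1,2]^d$ and has length at least $2^{d-2}$.*

On this function, Corollary 3 gives a path of height at most $2$ at polynomial cost per point. In contrast, a curve in $[-1,2]^d$ that has $m$ straight pieces, or is polynomial of degree $m$, has length at most $3dm$. Such a curve needs $m=2^{\Omega(d)}$ just to get below height $d^2/4$.

## 4 Example: Networks with Quadratic Activation

Consider a network of width $p$ on data $(z_i,y_i)\in\mathbb R^n\times\mathbb R$ with $\|z_i\|,|y_i|\le1$. For a weight decay parameter $\alpha\in(0,1]$, its loss is
$$f(U)=\frac1{2N}\sum_{i=1}^N\big(\|U^\top z_i\|^2-y_i\big)^2+\alpha\|U\|_F^2,\qquad U\in\mathbb R^{n\times p}.$$
For $p\ge n$ this loss has no spurious local minima (Du and Lee, 2018). Each additional neuron supplies one more descent direction at every suboptimal critical point.

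**Corollary 5.** *Let $p\ge n+k$, let $Z$ satisfy A2, and put $F=1+\max_Zf$. For any $\nu,\delta\in(0,1)$, Algorithm 1 with suitable parameters and*
$$T=(k+1)^4\,\mathrm{poly}(F,1/\alpha,1/\nu)\,\log^4\big(2+np(1+D)/\delta\big)$$
*has $f(x_T)\le f^\star+\nu$ for all $x_0\in Z$, with probability at least $1-\delta$.*

For paths, the extra neuron is necessary. Suppose that $p=n$ and the optimal $UU^\top$ is unique and nonsingular. Then the sign of $\det U$ separates the nearly optimal networks into two classes.

## 5 Proof Sketch for Theorem 2

### 5.1 Splitting Trajectories into Phases

We cut each trajectory into phases. A phase ends when the trajectory has moved a distance $S$ or taken $\tau$ steps. Moving that far decreases $f$, so at least half of the $J$ phases last the full $\tau$ steps and contain a point of small gradient. If the trajectory avoids all $(\epsilon,k)$-stationary points, each of these phases has $k+1$ directions of negative curvature.

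The *type* of a trajectory records the length of each phase and a rounded value of its $(k+1)$-st curvature. There are few enough types that we can fix one. The phase boundaries then become deterministic, and different phases use independent noise.

### 5.2 Main Lemma: Few Pieces Remain Stuck

Let $g\ge1$ be the factor by which the $(k+1)$-st most unstable direction grows during a phase, with $g=1$ if that direction is not unstable.

**Lemma (informal).** *Perturb a set of diameter $u$ and run one phase. The trajectories that remain nearby end in pieces of diameter $O(ug)$. The expected number of pieces is at most $A\,g^{-(k+1)}$, where $A=\mathrm{poly}(d,T)^{k+1}$.*

The first $k$ directions may grow much faster than $g$. They do not appear in the bound, because faster growth makes the stuck region correspondingly thinner.

To finish with pieces of diameter $S$, we must begin with pieces smaller by a factor of about $\prod_jg_j$. A $k$-dimensional set has about $\prod_jg_j^k$ such pieces. The expected number of survivors is therefore about
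$$\prod_jg_j^k\cdot\prod_jA\,g_j^{-(k+1)}=\prod_j\frac A{g_j}.$$
In half of the phases $g_j$ is much larger than $A^2$, so with high probability no piece survives.

## 6 Conclusion

With shared noise, perturbed gradient descent carries a whole family of points past every saddle point that does not obstruct it, at essentially the cost of optimizing one point.

Several questions remain. We do not know the optimal dependence on $k$, or whether momentum gives the rate $\epsilon^{-7/4}$ for families. Our analysis uses exact gradients, and it would be useful to know whether shared minibatches can take the place of shared isotropic noise.

## A Detailed Proof of the Main Theorem

Write $G(x)=x-\eta\nabla f(x)$, a $2$-Lipschitz map. Define
$$\mu(x)=\max\{0,-\lambda_{k+1}(\nabla^2f(x))\}\in[0,\ell].$$
By Weyl's inequality, $\mu$ is $\rho$-Lipschitz. The parameters (1) satisfy $\gamma\le\ell$, $\ell\Delta/\epsilon^2\ge\ell/\gamma\ge1$ and $\iota\ell/\gamma\le\tau\le2\iota\ell/\gamma$. These inequalities give the stated bound on $T$. We also have
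$$\rho S=\frac\ell{4\tau}\le\frac\gamma4,\qquad \tau r\le\frac S2,\qquad T\ell r^2\le\frac{\ell S^2}{\tau^2}\le\frac{\epsilon^2}{16\ell}.\tag{2}$$

### A.1 General Framework

Smoothness with $\eta=1/\ell$ gives
$$f(x_{t+1})\le f(x_t)-\frac1{2\ell}\|\nabla f(x_t)\|^2+\frac{\ell r^2}2,\tag{3}$$
because the terms linear in $\xi_{t+1}$ cancel. By (2), $f$ never rises by more than $\epsilon^2/\ell$ between two times of a trajectory. The bound on $f(x_T)$ in Theorem 2 therefore follows once the trajectory visits an $(\epsilon,k)$-stationary point. Summing (3) also gives, for every $x_0\in Z$,
$$\sum_{t<T}\|\nabla f(x_t)\|^2\le2\ell\Delta+T\ell^2r^2\le4\ell\Delta.\tag{4}$$

A *type* is a sequence $(n_j,\mu_j)_{j=1}^J$ with $n_j\in\{0,\dots,\tau-1\}$ and $\mu_j\in\{0,\rho S,\dots,4\tau\rho S\}$. There are at most $(5\tau^2)^J$ types. A type determines times and growth factors
$$p_1=1,\qquad p_{j+1}=p_j+n_j+1,\qquad g_j=(1+\eta\mu_j)^{n_j}.$$
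A trajectory *follows phase $j$* of the type if
$$\mu_j\le\mu(x_{p_j})<\mu_j+\rho S\qquad\text{and}\qquad\|x_t-x_{p_j}\|\le S\quad\text{for }p_j\le t<p_{j+1}.$$
It follows the type if it follows all $J$ phases.

**Lemma 6.** *For any realization of the noise, a trajectory from $Z$ that visits no $(\epsilon,k)$-stationary point follows a type with $\prod_jg_j\ge e^{J\iota/8}$.*

*Proof.* Starting from $p_1=1$, let $p_{j+1}$ be the first time after $p_j$ at which the trajectory leaves $\mathbb B_{x_{p_j}}(S)$, or $p_j+\tau$ if that is earlier. Let $\mu_j$ be $\mu(x_{p_j})$ rounded down to a multiple of $\rho S$. This defines a type that the trajectory follows, with $p_{J+1}\le T$.

Call phase $j$ *idle* if
$$\sum_{p_j\le t<p_{j+1}}\|\nabla f(x_t)\|^2<\frac{\ell^2S^2}{4\tau}.$$
By (4), at most $16\tau\Delta/(\ell S^2)\le J/2$ phases are not idle.

In an idle phase, Cauchy–Schwarz bounds the distance travelled by $S/2+\tau r\le S$. Hence the phase has full length, $n_j=\tau-1$. One of its iterates has gradient norm at most
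$$\frac{\ell S}{2\tau}=\frac{\ell^2}{8\rho\tau^2}\le\epsilon.$$
That iterate is not $(\epsilon,k)$-stationary, so its value of $\mu$ exceeds $\gamma$. Thus $\mu_j\ge\gamma-2\rho S\ge\gamma/2$, and
$$g_j\ge\Big(1+\frac\gamma{2\ell}\Big)^{\tau-1}\ge e^{(\iota-1)/3}\ge e^{\iota/4}.$$
In every other phase $g_j\ge1$. ∎

The main estimate, proved in Section A.3, is that for each fixed type,
$$\Pr[\text{some trajectory from }Z\text{ follows the type}]\le\Big(1+\frac DS\Big)^k\prod_{j=1}^J\frac{(1600\sqrt d\,T^2)^{k+1}}{g_j}.\tag{5}$$

*Proof of Theorem 2.* By Lemma 6, (5) and a union bound over types, the failure probability is at most
$$\Big(1+\frac DS\Big)^k\Big[5\tau^2(1600\sqrt d\,T^2)^{k+1}e^{-\iota/8}\Big]^J.$$
We have $d,1/\delta\le\Xi$ and $\iota\le C_0\Xi^2$. Also $\tau\le2\iota\Xi$, $T=O(\iota^4\Xi)$ and $1+D/S\le8\iota\Xi$. Therefore each of
$$(1+D/S)^k,\qquad 5\tau^2(1600\sqrt d\,T^2)^{k+1},\qquad 1/\delta$$
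has logarithm $O((k+1)(\log\Xi+\log C_0))$. This is at most $\iota/16$ when $C_0$ is large. Since $J\ge2$, the failure probability is at most $e^{-(J-1)\iota/16}\le\delta$. ∎

### A.2 Main Lemma: Few Pieces Remain Stuck

Fix a point $c$, an integer $0\le n\le\tau$, and vectors $\zeta_1,\dots,\zeta_n$. The *orbit* of $y$ is defined by $y_0=y$ and $y_i=G(y_{i-1})+\zeta_i$. Call $y$ *stuck* if $y_0,\dots,y_n\in\mathbb B_c(2S)$.

Put $H=\nabla^2f(c)$ and $\Lambda=1+\eta\mu(c)$. Among the first $k+1$ eigenvectors of $H$, let $V$ be the span of those with negative eigenvalue. Write $m=\dim V$ and $W=V^\perp$. The matrix $B=I-\eta H$ preserves both subspaces. Its eigenvalues are at least $\Lambda$ on $V$ and lie in $[0,\Lambda]$ on $W$. If $m<k+1$, then $\Lambda=1$.

The first lemma couples two stuck orbits. It requires no spectral gap between $V$ and $W$.

**Lemma 7.** *Let $y,y'$ be stuck, and put $v_i=y_i-y_i'$. Then*
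$$\max_{i\le n}\Lambda^{-i}\|v_i\|\le2\big(\|P_Wv_0\|+\Lambda^{-n}\|P_Vv_n\|\big).$$

*Proof.* The noise cancels in the difference. Averaging the Hessian over the segment $[y_i,y_i']\subset\mathbb B_c(2S)$ gives
$$v_{i+1}=(B+E_i)v_i,\qquad\|E_i\|\le2\eta\rho S=\frac1{2\tau}.$$
Let $M$ be the maximum in the statement, and set $a_i=\Lambda^{-i}\|P_Vv_i\|$ and $b_i=\Lambda^{-i}\|P_Wv_i\|$. Since $\Lambda\ge1$,
$$a_i\le a_{i+1}+\frac M{2\tau},\qquad b_{i+1}\le b_i+\frac M{2\tau}.$$
Sum the first inequality from $i$ to $n$ and the second from $0$ to $i$. This gives $a_i+b_i\le a_n+b_0+M/2$ for every $i$. Hence $M\le a_n+b_0+M/2$. ∎

**Lemma 8.** *Let $Q$ have diameter at most $u>0$, where $u\Lambda^n\le2S$, and let $\xi$ be uniform in $\mathbb B_0(r)$. The endpoints $y_n$ of the stuck points $y\in Q+\xi$ can be covered by $\mathcal N(\xi)$ compact sets of diameter at most $4u\Lambda^n$, where*
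$$\mathbb E\,\mathcal N\le\Big(\frac{50\sqrt d\,S}{r\Lambda^n}\Big)^{k+1}.$$

*Proof.* Fix $P_W\xi$. Let $\Omega$ be the set of stuck points $y$ with $P_Wy\in P_W(Q+\xi)$. This set does not depend on $P_V\xi$.

For $y\in\Omega$, the point $P_Vy_n$ lies in an $m$-dimensional ball of radius $2S$. By the standard volume bound, this ball can be divided into at most
$$\Big(1+\frac{8S}{u\Lambda^n}\Big)^m\le\Big(\frac{10S}{u\Lambda^n}\Big)^m$$
cells of diameter at most $u\Lambda^n$. Partition $\Omega$ into sets $\Omega_\beta$ according to the cell containing $P_Vy_n$.

Two points of one $\Omega_\beta$ satisfy $\|P_Wv_0\|\le u$ and $\|P_Vv_n\|\le u\Lambda^n$. By Lemma 7, $\Omega_\beta$ has diameter at most $4u$, and its set of endpoints has diameter at most $4u\Lambda^n$. As our cover, take the closures of the endpoint sets of those $\Omega_\beta$ that meet $Q+\xi$.

The set $\Omega_\beta$ meets $Q+\xi$ only if $P_V\xi\in P_V(\Omega_\beta-Q)$. The latter set has diameter at most $5u$, so it lies in a cube of volume $(5u)^m$. Summing over $\beta$,
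$$\int\mathcal N\,d(P_V\xi)\le(50S/\Lambda^n)^m.\tag{6}$$

Let $\omega_i$ be the volume of the unit ball in $\mathbb R^i$, so that $\omega_{i-1}/\omega_i\le\sqrt i$. Integrating (6) over $P_W\xi$ gives
$$\mathbb E\,\mathcal N\le\frac{\omega_{d-m}r^{d-m}}{\omega_dr^d}\Big(\frac{50S}{\Lambda^n}\Big)^m\le\Big(\frac{50\sqrt d\,S}{r\Lambda^n}\Big)^m.$$
If $m<k+1$, then $\Lambda=1$ and the base exceeds one. We may therefore replace $m$ by $k+1$. ∎

### A.3 Counting the Surviving Pieces

We now prove (5). Fix a type and define scales backwards by
$$u_{J+1}=S,\qquad u_j=\frac{u_{j+1}}{16g_j}.$$
For a compact set $X$ of diameter at most $u_j$, consider the event that some trajectory with $x_{p_j-1}\in X$ follows phases $j,\dots,J$. This event depends only on the noise from time $p_j$ onwards. Let $q_j$ be the supremum of its probability over all such $X$, and set $q_{J+1}=1$. We claim that
$$q_j\le\Big(\frac{100\sqrt d\,T^2}{g_j}\Big)^{k+1}q_{j+1}.\tag{7}$$

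Fix a nonempty $X$, let $Q=G(X)$, and choose $c\in Q$. The diameter of $Q$ is at most $2u_j\le S/8$. For a trajectory from $X$,
$$x_{p_j}\in Q+\xi_{p_j}\subset\mathbb B_c(S).$$
If the trajectory follows phase $j$, it therefore remains in $\mathbb B_c(2S)$ throughout that phase. In addition,
$$|\mu(c)-\mu_j|\le2\rho S=\frac\ell{2\tau}.$$
If this inequality fails, the event is empty. Otherwise $\Lambda=1+\eta\mu(c)$ satisfies
$$g_j/2\le\Lambda^{n_j}\le2g_j,$$
since $(1+\frac1{2\tau})^\tau\le2$.

Condition on $\xi_{p_j+1},\dots,\xi_{p_j+n_j}$, and apply Lemma 8 with $\xi=\xi_{p_j}$, $n=n_j$ and $u=2u_j$. Its hypothesis holds because $2u_j\Lambda^{n_j}\le u_{j+1}/4\le2S$. The possible values of $x_{p_{j+1}-1}$ are covered by $\mathcal N$ compact sets of diameter at most $8u_j\Lambda^{n_j}\le u_{j+1}$. Using $S/r=T^2$,
$$\mathbb E\,\mathcal N\le\Big(\frac{100\sqrt d\,T^2}{g_j}\Big)^{k+1}.$$

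These sets depend only on the noise before time $p_{j+1}$. Given that noise, the probability that some trajectory follows the remaining phases is at most $\mathcal Nq_{j+1}$. Taking expectations proves (7).

The events above are projections of Borel sets, so they are measurable for the completed probability measure. No measurable choice of covers is needed, because (6) bounds the integral of the conditional probability for each fixed value of the other noise coordinates.

Finally, subdividing $[0,1]^k$ covers $Z$ by at most
$$\Big(1+\frac D{u_1}\Big)^k\le\Big(1+\frac DS\Big)^k\prod_j(16g_j)^k$$
compact sets of diameter at most $u_1$. Multiplying this count by $q_1$ and iterating (7) gives (5). ∎

## B Paths and Their Length

### B.1 Proof of Corollary 3

Write $x_t[z]$ for the trajectory from $z$, extended to real $t$ by linear interpolation. It is jointly continuous in $t$ and $z$. For a step $w=x_{t+1}-x_t$ and $s\in[0,1]$, the calculation behind (3) gives
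$$f(x_t+sw)\le f(x_t)+s\Big(\langle\nabla f(x_t),w\rangle+\frac\ell2\|w\|^2\Big)\le f(x_t)+\frac{\ell r^2}2.$$
Thus $f(x_t[z])\le f(z)+\epsilon^2/\ell$ for all real $t\le T$.

Let $o$ be the center of the cube, and put $\sigma=2\|\theta-o\|_\infty$. Define
$$\pi(\theta)=\begin{cases}x_T\big[\varphi(o+2(\theta-o))\big],&\sigma\le1/2,\\[2pt] x_{2(1-\sigma)T}\big[\varphi(o+(\theta-o)/\sigma)\big],&\sigma\ge1/2.\end{cases}$$
The two formulas agree at $\sigma=1/2$, and $\pi=\varphi$ at $\sigma=1$. Theorem 2 bounds $f\circ\pi$ in the first case. In the second case the trajectory starts from the boundary, so $f\circ\pi\le h+\epsilon^2/\ell$. ∎

### B.2 Proof of Theorem 4

The valley follows the reflected Gray code, as does the long path of Klee and Minty (1972). We construct it on the cube and then remove the constraints.

**Construction on $[0,1]^d$.** Put $q(t)=(1-2t)^4$ and $K_j=d^2+jd$. For $l\le j$, define $s^j_l=z_l$ if $l<j$, and $s^j_j=1-z_j$. These are the coordinate distances from $(z_1,\dots,z_j)$ to $e^j=(0,\dots,0,1)$. Set $R_0=F_0=0$ and
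$$R_j=K_j\Big(1-\prod_{l\le j}(1-2s^j_l)_+^4\Big)+\sum_{l\le j}s^j_l,\qquad F_j=q(z_j)F_{j-1}+(1-q(z_j))R_{j-1}.$$

Since $0\le R_{j-1}\le K_j$, induction gives
$$0\le F_j\le K_j\Big(1-\prod_{l\le j}q(z_l)\Big)\le2d^2.$$
Also $(1-2s_l^j)_+^4\le q(z_l)$. Consequently,
$$F_j+\sum_{l\le j}s^j_l\le R_j\le17d^2\sum_{l\le j}s_l^j,\qquad\text{and so}\qquad F_j\le F_{j+1}.\tag{8}$$
Furthermore, $R_j$ increases at rate at least one in each $s_l^j$.

The same formulas define $C^3$ functions on $\mathbb R^d$. Expanding the recursion,
$$F_j=\sum_{i\le j}(1-q(z_i))R_{i-1}\prod_{i<l\le j}q(z_l).$$
Within $\ell_\infty$-distance $1/d$ of the cube, each product of factors $q(z_l)$ or $(1-2s_l^j)_+^4$ is at most $e^8$. All derivatives of order at most three are therefore polynomially bounded there.

Multiply $F_d$ by a smooth cutoff that equals one on the cube and vanishes outside this neighborhood, and call the result $\tilde F$. Choose $L=\mathrm{poly}(d)$ with $L\ge d^2$ that bounds $\tilde F$, its first three derivatives, and the gradients of all $F_j$ on the cube.

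**Approximate constrained critical points are low.** Let $\beta<1/2$. Suppose that $z\in[0,1]^d$ satisfies
$$\partial_lF_d(z)\le\beta\ \text{ if }z_l>0,\qquad\partial_lF_d(z)\ge-\beta\ \text{ if }z_l<1.\tag{9}$$
We show that $F_d(z)\le9d^2L\beta$.

If $z$ is a vertex, then $F_d(z)=0$. Otherwise let $j$ be the largest index with $0<z_j<1$. With the later coordinates fixed, $F_d=F_j$. There are two cases.

- Suppose that $q(z_j)\le1/(4L)$. Then $F_j$ increases at rate at least $3/4-1/4>\beta$ in each $s_l^{j-1}$. By (9), all of these distances vanish. By (8), $F_j=0$.
- Suppose that $q(z_j)>1/(4L)$. Then $|q'(z_j)|\ge8q(z_j)\ge2/L$. Since $\partial_jF_j=-q'(z_j)(R_{j-1}-F_{j-1})$, (8) and (9) give $\sum_ls_l^{j-1}\le L\beta/2$. Hence $F_j\le R_{j-1}\le9d^2L\beta$.

**Low paths are long.** Consider paths in the cube on which $F_d<d^2/2$. Whenever $z_j=1/2$ on such a path,
$$R_{j-1}=F_j\le F_d<d^2/2.$$
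The product in the definition of $R_{j-1}$ then exceeds $1/2$, so every $s_l^{j-1}<1/4$.

Let $A_j$ and $B_j$ be the sets where the first $j$ coordinates are within $\ell_\infty$-distance $1/4$ of $0$ and of $e^j$, respectively. A path between $A_1$ and $B_1$ has length at least $1/2$. For $j\ge2$, a low path between $A_j$ and $B_j$ begins and ends in $A_{j-1}$. It visits $B_{j-1}$ when $z_j=1/2$, so it contains two disjoint subpaths between $A_{j-1}$ and $B_{j-1}$. By induction, every low path from $a=0$ to $b=e^d$ has length at least $2^{d-2}$.

**Removing the constraints.** Set
$$\epsilon=\frac1{20d^2L},\qquad\kappa=\frac\epsilon{dL},\qquad M=\frac{12L}{\kappa^3}.$$
Define $\psi$ on $[0,\infty)$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\min\{t,1\}$. Let
$$f(z)=\tilde F(z)+M\sum_l\psi(t_l),\qquad t_l=\mathrm{dist}(z_l,[0,1]).$$
Then A1 holds with $\ell=\rho=L+M$. This proves items 1 and 2.

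Let $\bar z$ be the projection of $z$ onto the cube. If $f(z)\le d^2$, then $M\psi(t_l)\le2L$. If $\|\nabla f(z)\|\le\epsilon$, then $M\psi'(t_l)\le2L$. In either case every $t_l\le\kappa$. The values and gradients of $\tilde F$ at $z$ and $\bar z$ then differ by at most $\epsilon$.

In the first case, $f(z)\ge F_d(\bar z)-\epsilon$. This shows that $f\ge-1$. It also shows that a path with $f<d^2/4$ stays in $[-1,2]^d$ and projects to a path with $F_d<d^2/2$. Projection does not increase length, which proves item 4.

In the second case, the gradient of the penalty is an outward normal to the cube at $\bar z$. Hence $\bar z$ satisfies (9) with $\beta=2\epsilon$. The penalty itself is at most $\sum_lM\psi'(t_l)t_l\le2\epsilon$. Therefore
$$f(z)\le18d^2L\epsilon+3\epsilon\le1,$$
which proves item 3. ∎

## C Geometry of Quadratic Networks

*Proof of Corollary 5.* We first arrange for A1 to hold. Let $R=\sqrt{F/\alpha}$, so that $f(U)>F$ whenever $\|U\|_F>R$. Replace $f$ by
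$$\chi f+(1-\chi)(F+1),$$
where $\chi\in[0,1]$ is a smooth function of $\|U\|_F^2/R^2$ that equals one for $\|U\|_F\le2R$ and zero for $\|U\|_F\ge3R$. The new function satisfies A1 with $\ell,\rho=\mathrm{poly}(F,1/\alpha)$, and it exceeds $F$ outside the ball of radius $R$. For $\epsilon^2/\ell<1$, (2) and (3) keep all trajectories from $Z$ inside that ball. There the two functions agree.

It remains to bound $h_k$. Write $f(U)=\mathcal L(UU^\top)$, where
$$\mathcal L(M)=\frac1{2N}\sum_i(z_i^\top Mz_i-y_i)^2+\alpha\operatorname{tr}M.$$
The function $\mathcal L$ is convex and $1$-smooth in Frobenius norm. Let $M^\star$ minimize it over positive semidefinite matrices. Then $\mathcal L(M^\star)=f^\star$, and comparison with $M=0$ gives $\operatorname{tr}M^\star\le1/(2\alpha)$.

Let $U$ be $(\epsilon,k)$-stationary with $\|U\|_F\le R$. Put $A=\nabla\mathcal L(UU^\top)$, so that $\|2AU\|_F\le\epsilon$. Let $\sigma=\max\{0,-\lambda_1(A)\}$. We claim that $\sigma\le\max\{\gamma,\epsilon^{2/3}\}$.

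Suppose not, and choose a unit vector $w$ with $Aw=-\sigma w$. Then $\|U^\top w\|\le\epsilon/(2\sigma)$. The kernel of $(I-ww^\top)U$ has dimension at least $p-n+1\ge k+1$. Every unit vector $v$ in this kernel satisfies $\|Uv\|\le\epsilon/(2\sigma)$. For $E=wv^\top$, it follows that
$$\nabla^2f(U)[E,E]\le\|UE^\top+EU^\top\|_F^2+2\langle A,EE^\top\rangle\le\frac{\epsilon^2}{\sigma^2}-2\sigma<-\gamma.$$
These directions $E$ fill the unit sphere of a subspace of dimension at least $k+1$, contradicting $(\epsilon,k)$-stationarity.

By convexity,
$$f(U)-f^\star\le\langle A,UU^\top-M^\star\rangle\le\frac{\epsilon R}2+\frac{\max\{\sqrt{\rho\epsilon},\,\epsilon^{2/3}\}}{2\alpha}.$$
Choose $\epsilon=1/\mathrm{poly}(F,1/\alpha,1/\nu)$ so that this bound plus $\epsilon^2/\ell$ is at most $\nu$. Theorem 2 with $\Delta=F$ and $d=np$ completes the proof. ∎
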